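# THE WORST-CASE RATE OF DETERMINISTIC VARIABLE METRIC PROXIMAL METHODS FOR STRONGLY MONOTONE OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract** — The generalized proximal point algorithm of Alexandre, Nguyen and Tossings may change its metric at every iteration. We ask how much speed this freedom can give on strongly monotone operators of known modulus. For an arbitrary family of admissible steps and metrics, in any dimension, we determine the best worst-case linear rate of deterministic methods, up to an absolute constant in the exponent. Only resolvent evaluations are counted. The main result is a lower bound: choosing the metrics adaptively gains at most a constant factor over the best method that keeps one member of the family fixed. We also give a lower bound for subdifferentials, and the exact rate when the steps must stay bounded in infinitely many directions.

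**Key words**: proximal point algorithm, variable metric, relaxation, lower complexity bounds

**AMS Subject Classification**: 65J15, 65K10, 90C60

**Résumé** — Pour une famille quelconque de pas et de métriques, nous déterminons, à une constante absolue près dans l'exposant, le meilleur taux linéaire que peuvent garantir les méthodes proximales déterministes sur les opérateurs fortement monotones de module connu. Si l'on ne compte que les évaluations de résolvantes, un choix adaptatif des métriques ne fait gagner qu'un facteur constant.

## 1. INTRODUCTION

This paper concerns the speed at which the problem

$$(P)\qquad \text{find } \bar z\in\mathcal H \text{ such that } 0\in T\bar z$$

can be solved, for a maximal monotone operator $T$ on a real Hilbert space $\mathcal H$ that is known only through its resolvents.

The basic method is the proximal point algorithm studied by R. T. Rockafellar [16]. In 1998, P. Alexandre, V. H. Nguyen and P. Tossings [1] equipped it with a variable metric, a relaxation and a perturbation:

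$$(PGPR)\qquad x_n=x_{n-1}+\vartheta_n\big[(I+\lambda_nH_n^{-1}T_n)^{-1}x_{n-1}-x_{n-1}\big]+e_n .$$

Their linear and super-linear estimates for operators with Lipschitz inverse ([1], theorem 4.6 and remark 4.8) cover the strongly monotone case. These estimates assume that $\lambda_n\to+\infty$ and that $H_n$ converges, so the *step operator* $S_n=\lambda_nH_n^{-1}$ becomes large in every direction.

Variable metrics were studied further by J. V. Burke and M. Qian [4], P. L. Combettes and B. C. Vũ [5] and R. T. Rockafellar [17]. For a fixed metric, M. Tao and X. Yuan [18] and G. Gu and J. Yang [7] obtained sharp factors for the relaxed iteration.

The lower bounds that we know for general methods keep the metric fixed. J. Park and E. K. Ryu [15] found the exact complexity of reducing the residual, in a dimension that grows with the number of iterations. In a fixed dimension $d$, the bound of A. Nemirovsky and D. Yudin ([13], chapter 7) for smooth strongly convex functions loses a logarithmic factor. So does the bound $\Omega(d\log(1/\varepsilon)/\log d)$ of [20], which allows randomized methods but concerns maps whose Lipschitz constant tends to 1 as $\varepsilon\to0$.

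Here we let the method pick each $S_n$, in view of everything it has seen, from an arbitrary family $\mathcal S$. It may, for instance, take arbitrarily long steps on a new half of the space at each iteration. Normalize the modulus of strong monotonicity to 1. Call *index* of $S$ the largest $m$ such that $S\le 1/m$ on a subspace of dimension $m$, and let $m$ be the smallest index in $\mathcal S$.

If $m\ge1$, we show that every deterministic method has error at least $\frac16e^{-Cn/m}$ for all $n$ on some operator, where $C$ is an absolute constant. Conversely, a method that uses a single member of $\mathcal S$ has error $O(e^{-n/(1200m)})$. These lower bounds apply to (PGPR) with $T_n=T$ and $e_n=0$, whatever deterministic rule selects $\vartheta_n$ and $S_n\in\mathcal S$.

Section 2 describes the model and the tools. Section 3 treats the cases of infinitely many short directions and of a single one. The main lower bounds are in Section 4. Section 5 gives the matching method and the consequences.

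**Notations and conventions**

A *metric* is a bounded, self-adjoint, positive operator with bounded inverse. For a metric $S$, $E_S(t)$ is its spectral subspace for $]0,t]$. We write $d\otimes d$ for the operator $v\mapsto\langle d,v\rangle d$. The sign $\asymp$ means equality up to absolute constant factors. We set $C=1.2\cdot10^6$; no constant has been optimized.

## 2. METHODS BUILT ON GENERALIZED RESOLVENTS

We fix a point $x_0$ and a nonempty family $\mathcal S$ of metrics.

★ $\mathcal T$ is the class of operators $T=I+G$, with $G$ maximal monotone, whose zero $\bar z$ satisfies $\|x_0-\bar z\|\le1$. A modulus $\alpha$ is reduced to this case by using $T/\alpha$ and $\alpha S$.

★ A *call* is a pair $(S,z)\in\mathcal S\times\mathcal H$, and its *answer* is $y=(I+ST)^{-1}z$. Equivalently,

$$y+Bw=\zeta\ \text{ for some } w\in Gy,\qquad\text{where } B=S(I+S)^{-1},\quad \zeta=(I+S)^{-1}z. \tag{2.1}$$

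★ A *method* chooses its $n$-th call as a function of the first $n-1$ answers, and an estimate $x_n$ as a function of the first $n$ answers. These functions are arbitrary but deterministic.

DEFINITION 2.1: *The optimal rate $\eta(\mathcal S)$ is the infimum of the numbers $\eta$ for which some method satisfies $\limsup\|x_n-\bar z\|^{1/n}\le\eta$ for every $T\in\mathcal T$. The indices of a metric $S$ are*

$$m(S)=\max\{m\ge1:\dim E_S(1/m)\ge m\},\qquad m'(S)=\max\{m\ge1:\dim E_S(1/m^2)\ge m\},$$

*with $\max\emptyset=0$. Their minima over $\mathcal S$ are denoted by $m(\mathcal S)$ and $m'(\mathcal S)$.*

The first result is standard.

PROPOSITION 2.2: *Let $y$ answer the call $(S,z)$. Set $v=(I+\frac12S^{-1})(y-z)$ and $D=I-(I+2S)^{-2}$. Then*

$$2\langle \bar z-z,v\rangle\ge\|\bar z-z\|^2+\langle Dv,v\rangle . \tag{2.2}$$

*If $S\ge\lambda I$ and $q=(1+2\lambda)^{-1}$, the point $z^+=z+(1-q^2)v$ satisfies $\|z^+-\bar z\|\le q\|z-\bar z\|$. For $S=\lambda I$, this is the relaxed step with $\vartheta=1+q$.*

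*Proof:* Let $e=\bar z-z$ and $g=S^{-1}(z-y)\in Ty$. Strong monotonicity reads $-\langle g,e+Sg\rangle\ge\|e+Sg\|^2$. This is (2.2), since $2v=-(I+2S)g$. If $S\ge\lambda I$, then $D\ge\delta I$ with $\delta=1-q^2$, and (2.2) gives $\|e-\delta v\|^2\le(1-\delta)\|e\|^2$. ■

Our lower bounds use a resisting oracle, as in [13]: the answers are constructed first and the operator afterwards.

LEMMA 2.3: *Let $y_n$ be points returned to the successive calls of a method, and let $\|c^*-x_0\|\le1$. In each of the following cases, the $y_n$ are the answers of an operator $T\in\mathcal T$ whose zero is $c^*$.*

*(a) There are $w_n$ with $y_n+Bw_n=\zeta$ for the $n$-th call, the pairs $(y_n,w_n)$ form a monotone set, and the functions*

$$h_n(c)=\langle y_n-c,w_n+c\rangle \tag{2.3}$$

*are nonnegative at $c^*$.*

*(b) There are continuous 1-strongly convex functions $Q_n$ that converge to $\frac12\|\cdot-c^*\|^2$ uniformly on bounded sets and satisfy $Q_n(c^*)\le0$. With $F_n=\max_{j\le n}Q_j$, the point $y_n$ is the answer of $\partial F_n$, and $Q_k(y_n)\le F_n(y_n)$ for $k>n$.*

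*In case (b), $T$ is a subdifferential.*

*Proof:* In case (a), let $G$ be a maximal monotone extension of the pairs together with $(c^*,-c^*)$.

In case (b), $F=\sup Q_n$ is continuous, 1-strongly convex and nonnegative, and $F(c^*)=0$. Since $F\ge F_n$ with equality at $y_n$, we have $\partial F_n(y_n)\subset\partial F(y_n)$. Take $T=\partial F$. ■

The next lemma produces a new answer with a prescribed margin at a point $c$. Its proof adapts the classical minimax proof of the Kirszbraun–Minty extension theorem [12].

LEMMA 2.4: *Let $(y_i,w_i)_{1\le i<n}$ be a monotone set, $B$ a metric and $\zeta,c,u\in\mathcal H$. Let $\Phi$ be convex on $\mathcal H\times\mathcal H$, $\sigma$-Lipschitz in its first argument and $\rho$-Lipschitz in its second. Set*

$$\phi_0(y,w)=\langle y-c,w+c\rangle-\Phi(y-c,w+c)$$

*and assume that*

*(i) $\phi_0(y_i,w_i)+\langle u,y_i+Bw_i-\zeta\rangle\ge0$ for $1\le i<n$,*

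*(ii) $\langle u,c-Bc-\zeta\rangle\ge\Phi(0,0)+\rho\sigma+\langle Bu,u\rangle+\rho\|u\|+\sigma\|Bu\|$.*

*Then there is a pair $(y,w)$ with $y+Bw=\zeta$, $\phi_0(y,w)\ge0$ and $\langle y-y_i,w-w_i\rangle\ge0$ for $1\le i<n$.*

*Proof:* Replacing $(y,w,\zeta)$ by $(y-c,w+c,\zeta-c+Bc)$, we may take $c=0$. Put $y=\zeta-Bw$. Then $\phi_0$ and the functions $\phi_i=\langle y-y_i,w-w_i\rangle$ are continuous and strongly concave in $w$. So $\min_{i\ge0}\phi_i$ has a maximizer $w^*$, and we must show that its value is nonnegative.

The optimality condition gives convex weights $\pi_i$ on the active indices, and an affine minorant $\kappa+\langle w_0,y\rangle+\langle y_0,w\rangle$ of $\Phi$ that is exact at the maximizer, such that $w^*$ also maximizes

$$\mathcal L=\sum_{i\ge0}\pi_i\langle y-y_i,w-w_i\rangle-\pi_0r,\qquad r=\kappa+\langle y_0,w_0\rangle .$$

The two maximal values coincide. Moreover $\|y_0\|\le\rho$, $\|w_0\|\le\sigma$, $r\le\Phi(0,0)+\rho\sigma$, and

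$$\langle y_i-y_0,w_i-w_0\rangle\ge r+\phi_0(y_i,w_i),\qquad i\ge1 .$$

With $\bar y=\sum\pi_iy_i$ and $\bar w=\sum\pi_iw_i$, monotonicity gives

$$\begin{aligned}\mathcal L&=\langle y-\bar y,w-\bar w\rangle+\sum_{0\le i<j}\pi_i\pi_j\langle y_i-y_j,w_i-w_j\rangle-\pi_0r\\&\ge\langle y-\bar y,w-\bar w\rangle+\pi_0\sum_{i\ge1}\pi_i\phi_0(y_i,w_i)-\pi_0^2r .\end{aligned}$$

At $w=\bar w-\pi_0u$, the last expression equals

$$\pi_0\sum_{i\ge1}\pi_i\big[\phi_0(y_i,w_i)+\langle u,y_i+Bw_i-\zeta\rangle\big]+\pi_0^2\big[\langle u,y_0+Bw_0-\zeta\rangle-r-\langle Bu,u\rangle\big].$$

This is nonnegative by (i) and (ii). ■

## 3. THE TWO EXTREME CASES

We begin with step operators that are short in infinitely many directions. Examples are the finite rank modifications of $\lambda I$ produced by quasi-Newton updates.

THEOREM 3.1: *Assume that $\dim E_S(\lambda)=+\infty$ for every $S\in\mathcal S$. Then, for every method, there is $T\in\mathcal T$ such that*

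$$\|x_n-\bar z\|\ge(1+2\lambda)^{-n},\qquad\forall n\in\mathbb N .$$

*Proof:* Set $s_n=(1+2\lambda)^{-n}$, $c_0=x_0$ and $\tau_n=(s_{n-1}^2-s_n^2)^{1/2}=2s_n\sqrt{\lambda(1+\lambda)}$. With the notation (2.3), we maintain $h_i(c_n)\ge s_n^2$ for $i\le n$.

At the $n$-th call, choose a unit vector $a_n\in E_S(\lambda)$ orthogonal to the finitely many vectors

$$a_i,\quad x_i-c_i,\quad \nabla h_i(c_{n-1}),\quad y_i+Bw_i-\zeta\quad(i<n),\qquad c_{n-1}-Bc_{n-1}-\zeta .$$

Set $c_n=c_{n-1}+\tau_na_n$. Then $h_i(c_n)=h_i(c_{n-1})-\tau_n^2\ge s_n^2$ for $i<n$.

Let $\beta=\langle Ba_n,a_n\rangle\le\lambda/(1+\lambda)$. We apply lemma (2.4) with $c=c_n$, $\Phi\equiv s_n^2$, $\rho=\sigma=0$ and $u=s_na_n/\sqrt\beta$. Hypothesis (i) holds by orthogonality. Hypothesis (ii) reads $\tau_n(1-\beta)/\sqrt\beta\ge2s_n$, which follows from the bound on $\beta$. We obtain $(y_n,w_n)$ with $h_n(c_n)\ge s_n^2$.

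The limit $c^*$ of $c_n$ satisfies $h_i(c^*)\ge0$ and $\|c^*-x_n\|^2=\|c_n-x_n\|^2+s_n^2$. Lemma (2.3)(a) ends the proof. ■

*Remark 3.2:* If also $\lambda I\in\mathcal S$, proposition (2.2) shows that (PGPR) with the fixed step $\lambda I$ and $\vartheta_n=1+(1+2\lambda)^{-1}$ is exactly optimal for every $n$.

At the other extreme, one short direction already forbids super-linear convergence, even if the method chooses that direction anew at each call.

PROPOSITION 3.3: *Let $\Lambda\ge1$. Assume that, for every $S\in\mathcal S$, there is a unit vector $a$ with $\langle Sa,a\rangle\le\Lambda$. Then, for every method, there is a subdifferential $T\in\mathcal T$ such that*

$$\|x_n-\bar z\|\ge\tfrac16(400\Lambda)^{-n},\qquad\forall n\in\mathbb N .$$

*Proof:* Set $\theta=1/(400\Lambda)$, $s_n=\theta^{n-1}/3$, $r_n=s_n/(20\Lambda)$, $c_0=x_0$ and

$$Q_{n,c}(y)=\tfrac12\|y-c\|^2+r_n\|y-c\|-\tfrac12r_n^2 .$$

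At the $n$-th call we choose $c_n$ among the three *candidates* $c_{n-1}$ and $c_{n-1}\pm2s_na$, and put $Q_n=Q_{n,c_n}$. Whatever the choices,

$$\|c_k-c_j\|\le3s_{j+1}=0.15\,r_j,\qquad k\ge j. \tag{3.1}$$

Let $y_c$ be the answer for the function $\max(Q_1,\dots,Q_{n-1},Q_{n,c})$.

1° *At most one candidate satisfies $\|y_c-c\|\le r_n$.*

For such a candidate and $j<n$, we have $\|y_c-c_j\|\le r_j/5$. Hence $Q_j(y_c)\le-r_j^2/4<Q_{n,c}(y_c)$. So $S^{-1}(z-y_c)$ lies in $\partial Q_{n,c}(y_c)$ and has norm at most $2r_n$.

Suppose there were two such candidates, at distance $\ell\ge2s_n$. The difference $\Delta$ of their answers would satisfy

$$(0.95\,\ell)^2\le\langle a,\Delta\rangle^2\le\Lambda\langle S^{-1}\Delta,\Delta\rangle\le4\Lambda r_n\cdot1.05\,\ell\le0.105\,\ell^2,$$

which is impossible.

2° *Conclusion.*

At most one candidate is at distance less than $s_n$ from $x_{n-1}$. So we can choose $c_n$ with $\|c_n-x_{n-1}\|\ge s_n$ and $t=\|y_n-c_n\|>r_n$, where $y_n=y_{c_n}$. For $k>n$, relation (3.1) gives

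$$Q_k(y_n)\le\tfrac12(t+0.15\,r_n)^2+1.15\,\theta r_nt\le\tfrac12t^2+\tfrac12r_nt\le Q_n(y_n).$$

By (3.1) again, $c^*=\lim c_n$ satisfies $Q_n(c^*)<0$, $\|c^*-x_0\|\le1$ and $\|c^*-x_n\|\ge s_{n+1}/2=\theta^n/6$. Lemma (2.3)(b) applies. ■

## 4. THE LOWER BOUND FOR AN ARBITRARY FAMILY OF METRICS

With only $m$ short directions, the vector $a_n$ of theorem (3.1) cannot stay orthogonal to the whole past. We will keep it exactly orthogonal to the few answers whose margin is small, and nearly orthogonal to all the others. A potential function ensures that few margins are small at any time.

The first lemma is a weak form of a theorem of E. Gluskin [6]. Its proof uses the freezing idea of S. Lovett and R. Meka [11], in a deterministic form close to [10].

LEMMA 4.1: *Let $K\ge1$ be an integer, and let $b_i$ be finitely many vectors with $\|b_i\|\le1$ and $\sum\|b_i\|^2\le K$. Every subspace $L$ of dimension at least $2K+1$ contains a unit vector $a$ with $|\langle a,b_i\rangle|\le2/\sqrt K$ for all $i$.*

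*Proof:* Starting from $X_0=0$, we build $X_k\in L$ with

$$\|X_k\|^2=k,\qquad\sum_i\langle b_i,X_k\rangle^2\le k,\qquad|\langle b_i,X_k\rangle|\le2 .$$

For $k<K$, at most $K-1$ indices satisfy $|\langle b_i,X_k\rangle|>1$. So $L$ contains $K$ orthonormal vectors that are orthogonal to these $b_i$, to $X_k$ and to $\sum_i\langle b_i,X_k\rangle b_i$. By Bessel's inequality, one of them, $e$, satisfies $\sum_i\langle b_i,e\rangle^2\le1$. Set $X_{k+1}=X_k+e$, and finally $a=X_K/\sqrt K$. ■

We now fix an integer $p\ge200$ and set

$$\theta=(1+144/p)^{-1/2},\qquad s_n=\theta^n,\qquad\tau_n=3s_n/\sqrt p .$$

We move a point $c_n$, starting from $c_0=x_0$. A *constraint* is a function

$$h(c)=\beta+\langle g,y-c\rangle-\kappa\|y-c\|^2,\qquad0\le\kappa\le1,$$

given together with $y$ and $g$. Its *size* at stage $n$ is

$$N_n(h)=\max\{s_n,\ \|y-c_n\|,\ \|g\|/\sqrt p\}.$$

There is no constraint at the start. Stage $n\ge1$ has three moves.

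★ An opponent gives a point $x_{n-1}$ and a subspace $L_n$ of dimension at least $900p$. For each existing constraint $h$, it also gives a vector $t_h$ with $\|t_h\|\le2N_{n-1}(h)$.

★ We choose a unit vector $a_n\in L_n$ and set $c_n=c_{n-1}+\tau_na_n$.

★ The opponent adds at most two constraints, each satisfying $h(c_n)\ge s_nN_n(h)$.

LEMMA 4.2: *We can play so that every constraint added before stage $n$ satisfies*

$$h(c_n)\ge(1+10/p)\,s_n\max\{N_{n-1}(h),N_n(h)\}+s_n\sqrt p\,|\langle a_n,t_h\rangle| . \tag{4.1}$$

*Moreover, $c_n$ then converges to a point $c^*$ at which all constraints are nonnegative, and*

$$\|c^*-c_n\|\le s_n/3,\qquad\|c^*-x_n\|\ge s_n/6,\qquad\forall n\in\mathbb N. \tag{4.2}$$

*Proof:* There are four steps.

1° *The trajectory.*

We always take $a_n$ orthogonal to $a_j$ and to $x_j-c_j$ for $n-p\le j<n$. Then

$$\|c_{n+p}-c_n\|^2=\sum_{j=n+1}^{n+p}\tau_j^2=\frac{s_n^2}{16}(1-\theta^{2p}),$$

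and $\theta^p\le1/73$ by Bernoulli's inequality. Summing over blocks of $p$ steps gives $\|c_k-c_n\|\le s_n/3$ for $k\ge n$. Also $\|c_{n+p}-x_n\|\ge\|c_{n+p}-c_n\|\ge s_n/5$. These two facts give (4.2).

Let $M_h$ be the size of $h$ at the stage where it is added. By the first fact, all its later sizes are at most $\frac43M_h$.

2° *The choice of $a_n$.*

Write $c=c_{n-1}$ and $\chi_h=s_{n-1}M_h/h(c)$. Our induction hypothesis is

$$h(c)\ge s_{n-1}N_{n-1}(h)\ \text{ for all } h,\qquad\sum_h\chi_h^2\le p. \tag{4.3}$$

Call $h$ *tight* if $\chi_h>1/2$. There are at most $4p$ tight constraints. Besides the conditions of 1°, we require $a_n$ to be orthogonal to $t_h$, $g$ and $y-c$ for each tight $h$, and to $\sum_h\chi_h^2\nabla h(c)/h(c)$. These are at most $14p+1$ conditions in all, so they leave a subspace of $L_n$ of dimension at least $800p+1$.

We have $\|\nabla h(c)\|\le2\sqrt p\,N_{n-1}(h)$. So, for each $h$ that is not tight, the two vectors

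$$\frac{s_nt_h}{2h(c)}\qquad\text{and}\qquad\frac{s_n\nabla h(c)}{2\sqrt p\,h(c)}$$

have norm at most $\frac43\chi_h\le1$. The sum of all their squared norms is at most $4p$. Lemma (4.1), with $K=400p$, provides $a_n$ such that

$$s_n\sqrt p\,|\langle a_n,t_h\rangle|\le\frac{h(c)}5,\qquad|\delta_h|\le\frac{0.6}{\sqrt p},\qquad\text{where }\ \delta_h=\frac{\tau_n\langle a_n,\nabla h(c)\rangle}{h(c)} . \tag{4.4}$$

Both left-hand sides vanish for tight $h$, and $\sum_h\chi_h^2\delta_h=0$. Since $h(c)\ge s_n^2$, every constraint satisfies

$$h(c_n)\ge(1+r_h)h(c),\qquad r_h=\delta_h-9/p\ge-0.1 . \tag{4.5}$$

3° *Proof of (4.1).*

If $h$ is not tight, the first term on the right of (4.1) is at most $1.05\cdot\frac43\chi_hh(c)\le0.7\,h(c)$. The second is at most $0.2\,h(c)$ by (4.4), and $h(c_n)\ge0.9\,h(c)$ by (4.5).

If $h$ is tight, orthogonality gives $N_n(h)\le(1+9/p)^{1/2}N_{n-1}(h)$, while $h(c_n)\ge(1-9/p)\theta^{-1}s_nN_{n-1}(h)$. So (4.1) follows from

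$$(1+144/p)(1-9/p)^2\ge1+113/p\ge(1+10/p)^2(1+9/p).$$

4° *Relation (4.3) is preserved.*

Its first part follows from (4.1) and from the rule for new constraints.

For the second, use $(1+r)^{-2}\le1-2r+4r^2$, valid for $r\ge-0.1$, together with $r_h^2\le2/p$ and $\sum\chi_h^2\delta_h=0$. Each new constraint contributes at most 1. So the new sum is at most

$$\theta^2\sum_h\chi_h^2(1+r_h)^{-2}+2\le\theta^2(p+26)+2=p-\frac{118p}{p+144}+2\le p .$$

Finally, $h(c^*)=\lim h(c_n)\ge0$. ■

THEOREM 4.3: *Assume that $m=m(\mathcal S)\ge1$. Then, for every method, there is $T\in\mathcal T$ such that*

$$\|x_n-\bar z\|\ge\tfrac16e^{-Cn/m},\qquad\forall n\in\mathbb N .$$

*Proof:* If $m<2\cdot10^5$, apply proposition (3.3) with $\Lambda=1$, noting that $400<e^6$. Otherwise let $p=\lfloor m/1000\rfloor$, so that $\theta\ge e^{-72/p}\ge e^{-C/m}$.

We use lemma (4.2) with the constraints (2.3). They have the required form, since

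$$h_i(c)=\langle g_i,y_i-c\rangle-\|y_i-c\|^2,\qquad g_i=y_i+w_i .$$

At the $n$-th call, write $c=c_{n-1}$ and $s=s_n$, and let $\Pi$ be the orthogonal projection onto $E_S(1/m)$. The opponent gives the estimate $x_{n-1}$ and

$$L_n=E_S(1/m)\cap(c-Bc-\zeta)^\perp,\qquad t_{h_i}=\Pi\big[(I-B)(y_i-c)+Bg_i\big].$$

This move is legal, because $\dim L_n\ge m-1$ and $\|\Pi B\|\le1/m$. For $a\in L_n$, we have $\langle a,t_{h_i}\rangle=\langle a,y_i+Bw_i-\zeta\rangle$.

Once $a_n$ is chosen, we apply lemma (2.4) at the point $c_n$, with

$$\Phi(Y,W)=s\max\{s,\|Y\|,\|Y+W\|/\sqrt p\},\qquad\sigma=s,\qquad\rho=s/\sqrt p,\qquad u=s\sqrt p\,a_n .$$

Here $\phi_0(y_i,w_i)=h_i(c_n)-sN_n(h_i)$, so hypothesis (i) follows from (4.1). In hypothesis (ii), the left side equals $3s^2(1-\langle Ba_n,a_n\rangle)\ge2.9\,s^2$. The right side is at most

$$s^2\big(1+1/\sqrt p+p/m+1+\sqrt p/m\big)\le2.1\,s^2 .$$

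We obtain a pair $(y_n,w_n)$ that is monotonically related to the earlier ones and satisfies $h_n(c_n)\ge sN_n(h_n)$. We return $y_n$ and add the constraint $h_n$.

Lemma (2.3)(a) and relations (4.2) give the result. ■

Subdifferentials admit accelerated methods, so the smaller index $m'$ takes the place of $m$.

THEOREM 4.4: *Assume that $m=m'(\mathcal S)\ge1$. Then, for every method, there is $T=\partial F\in\mathcal T$ such that*

$$\|x_n-\bar z\|\ge\tfrac16e^{-Cn/m},\qquad\forall n\in\mathbb N .$$

*This holds even if each call also returns $F(y_n)$.*

*Proof:* In lemma (2.3)(b), the value $F(y_n)=F_n(y_n)$ is already known at stage $n$, so it can be returned as well. Small $m$ is again covered by proposition (3.3). Otherwise let $p=\lfloor m/1000\rfloor$.

1° *The construction.*

At the $n$-th call, write $c=c_{n-1}$, $s=s_n$, $\gamma=s\sqrt p$ and $\nu(y)=\max\{s,\|y-c\|\}$. Set

$$R(y)=\tfrac12\|y-c\|^2+\tfrac12\tau_n^2+(1+10/p)\,s\,\nu(y).$$

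Let $y^0$ be the answer for $\max(F_{n-1},R)$, with $F_0=-\infty$, and let $L_n=E_S(1/m^2)\cap(y^0-c)^\perp$. Once $a_n$ is chosen, put $\xi(y)=\langle a_n,y-c\rangle$ and

$$Q_n=R-(\gamma+\tau_n)\xi=\tfrac12\|\cdot-c_n\|^2+(1+10/p)\,s\,\nu-\gamma\xi .$$

We return the answer $y_n$ for $F_n=\max(F_{n-1},Q_n)$ and add the constraints

$$f_n(x)=F_n(y_n)-\tfrac12\|y_n-x\|^2,\qquad k_n(x)=s^2+\langle-\gamma a_n,c_n-x\rangle .$$

At each later stage $j$, their vectors are $t_{f_n}=y_n-c_{j-1}$ and $t_{k_n}=0$.

2° *The new constraints are legal.*

For $k_n$, we have $k_n(c_n)=s^2=sN_n(k_n)$.

For $f_n$, let $\Theta^0$ and $\Theta$ be the functions $\max(F_{n-1},R)$ and $F_n$, each increased by $\frac12\langle S^{-1}(\cdot-z),\cdot-z\rangle$. Their minimizers are $y^0$ and $y_n$. Since $\tau_n\le\gamma$, we have $|\Theta-\Theta^0|\le2\gamma|\xi|$. Using $\xi(y^0)=0$ and $\langle Sa_n,a_n\rangle\le m^{-2}$, we get

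$$\tfrac12m^2\xi(y_n)^2\le\tfrac12\langle S^{-1}(y_n-y^0),y_n-y^0\rangle\le\Theta(y^0)-\Theta(y_n)\le\Theta^0(y_n)-\Theta(y_n)\le2\gamma|\xi(y_n)| .$$

Hence $\gamma|\xi(y_n)|\le4ps^2/m^2\le s^2/p$. It follows that $\|y_n-c_n\|^2\le\|y_n-c\|^2+11s^2/p$, and therefore

$$f_n(c_n)\ge(1+9/p)\,s\,\nu(y_n)\ge sN_n(f_n).$$

3° *Conclusion.*

For $i<n$, relation (4.1) applied to $f_i$ gives $Q_n(y_i)\le F_i(y_i)$.

The inequality $k_n(c^*)\ge0$ gives $\gamma\xi(c^*)\ge2s^2$. Also $\|c^*-c\|\le s/3+\tau_n\le s$. Thus

$$Q_n(c^*)\le\big(\tfrac1{18}+1.05-2\big)s^2<0 .$$

Lemma (2.3)(b) and relations (4.2) end the proof. ■

## 5. THE FIXED METRIC CASE

We now show that a single step operator attains the order of theorem (4.3). The method adapts the inscribed ellipsoids of S. Tarasov, L. Khachiyan and I. Erlikh [19], which were applied to contractions in [8]. It also uses the curvature of the balls (2.2), as in [3]. A few outlying eigenvalues then cost only additively, as they do for conjugate gradients [2].

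Fix $S$ with $m=m(S)\ge1$, take $D$ from proposition (2.2), and let $k=\min\{2m+1,\dim\mathcal H\}$. Write $A_L$ for the compression of an operator $A$ to a subspace $L$, and set

$$V(\Sigma)=\inf_{\dim L=k}\det\Sigma_L,\qquad\Gamma(d)=d\otimes d+\|d\|^2D .$$

The subspace $E_S(1/(m+1))$ has dimension at most $m$. On its orthogonal complement, $D\ge4(m+2)/(m+3)^2\ge1/(m+1)$. Hence $\operatorname{tr}D_L\ge1$ whenever $\dim L=2m+1$.

The geometric mean $A\#A'=A^{1/2}(A^{-1/2}A'A^{-1/2})^{1/2}A^{1/2}$ of two metrics is monotone in each argument and is at most $\frac12(tA+A'/t)$ for all $t>0$ (see [9]). Consequently,

$$\langle(A\#A')v,v\rangle^2\le\langle Av,v\rangle\langle A'v,v\rangle,\qquad V(A\#A')^2\ge V(A)V(A'). \tag{5.1}$$

For the second inequality, note that $V(A)$ is the bottom of the spectrum of $\wedge^kA$, as one sees on finite-dimensional compressions, and that $\wedge^k(A\#A')=(\wedge^kA)\#(\wedge^kA')$.

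LEMMA 5.1: *Let $\Sigma$ be a metric and $\varepsilon>0$. Assume that $\langle\Delta,v\rangle\ge\langle\Sigma v,v\rangle^{1/2}$ for some $v\ne0$. Then $V(\Sigma+\varepsilon\Gamma(\Delta))\ge(1+\varepsilon/2)V(\Sigma)$.*

*Proof:* If $k=\dim\mathcal H$, this follows from $\langle\Sigma^{-1}\Delta,\Delta\rangle\ge1$.

Otherwise, normalize $\langle\Sigma v,v\rangle=1$. Let $L$ have dimension $k$ and orthogonal projection $\Pi$. Put

$$t=\det\Sigma_L/V(\Sigma),\qquad\alpha^2=\langle\Sigma_L^{-1}\Pi\Delta,\Pi\Delta\rangle,\qquad\beta^2=\|\Delta\|^2/\|\Sigma_L\| .$$

Let $f_1,\dots,f_k$ be a $\Sigma$-orthonormal basis of $L$, and let $L'$ be the span of $f_2,\dots,f_k$. The $\Sigma$-Gram determinant of $v,f_2,\dots,f_k$ is at most 1, and it is at least $V(\Sigma)$ times their ordinary Gram determinant. The ordinary Gram determinant of $f_1,\dots,f_k$ is $1/\det\Sigma_L$. Therefore

$$\operatorname{dist}(v,L')^2\le t\operatorname{dist}(f_1,L')^2 .$$

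Taking $f_1$ parallel to $\Pi v$ gives $\langle\Sigma\Pi v,\Pi v\rangle\le t$. Taking for $f_1$ a top eigenvector of $\Sigma_L$ gives $\|v-\Pi v\|^2\le t/\|\Sigma_L\|$. Thus $1\le\langle\Delta,v\rangle\le\sqrt t(\alpha+\beta)$, and so $t(\alpha^2+\beta^2)\ge1/2$.

Since $\operatorname{tr}D_L\ge1$ and $t\ge1$, we conclude that

$$\det(\Sigma+\varepsilon\Gamma(\Delta))_L\ge\det\Sigma_L\,\big(1+\varepsilon(\alpha^2+\beta^2)\big)\ge(1+\varepsilon/2)V(\Sigma).\qquad■$$

THEOREM 5.2: *Assume that $m=m(S)\ge1$. There is a method that calls only $S$ and satisfies, for every $T\in\mathcal T$,*

$$\|x_n-\bar z\|\le4\|D^{-1}\|^{1/2}e^{-n/(1200m)},\qquad\forall n\in\mathbb N .$$

*Proof:* Take $x_0=0$. Let $z_i$ be the points called and $v_i$ the corresponding vectors of proposition (2.2). Let $\mathcal F_n$ be the set of points of the unit ball that satisfy (2.2), in place of $\bar z$, for all $i\le n$. It is convex and contains $\bar z$. The estimate $x_n$ is any point of $\mathcal F_n$. We may assume that $\mathcal F_n$ has more than one point, which implies $v_i\ne0$. Set

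$$b_i(x)=\langle x-z_i,v_i\rangle-\tfrac14\|x-z_i\|^2 .$$

1° *A midpoint inequality.*

Let $x=\bar x-d$ and $x'=\bar x+d$ belong to $\mathcal F_n$. Drop the index $i$ and write $e=\bar x-z$. By (2.2), $b\ge\frac14\|\cdot-z\|^2+\frac12\langle Dv,v\rangle$ on $\mathcal F_n$. So $\mu=\frac12(b(x)+b(x'))$ satisfies

$$\mu\ge\tfrac14\|e\|^2+\tfrac12\langle Dv,v\rangle,\qquad b(\bar x)=\mu+\tfrac14\|d\|^2,\qquad\mu^2=b(x)b(x')+\langle d,v-e/2\rangle^2 .$$

Using $(A-A'/2)^2+A'^2/8\ge A^2/4$ with $A=\langle d,v\rangle$ and $A'=\langle d,e\rangle$, we obtain

$$b(\bar x)^2\ge b(x)b(x')+\tfrac14\langle\Gamma(d)v,v\rangle . \tag{5.2}$$

Since $b(\bar x)\ge b(x)/2$, this implies

$$b(\bar x)^4\ge b(x)^2\big[b(x')^2+\tfrac1{16}\langle\Gamma(d)v,v\rangle\big]. \tag{5.3}$$

2° *The method.*

Call $(x,\Sigma)$ *admissible at stage $n$* if $x\in\mathcal F_n$, $\Sigma$ is a metric, $\|\Sigma\|\le1-\|x\|^2$, and $\langle\Sigma v_i,v_i\rangle\le b_i(x)^2$ for $i\le n$. Let $U_n\le1$ be the supremum of $V(\Sigma)$ over such pairs. By (5.2), the pair $(\bar x,\frac14\|d\|^2D)$ is admissible when $d\neq 0$. Therefore

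$$(\operatorname{diam}\mathcal F_n)^2\le16\,\|D^{-1}\|\,U_n^{1/k}. \tag{5.4}$$

The method chooses an admissible pair $(x,\Sigma)$ with $V(\Sigma)\ge e^{-1/400}U_n$ and calls $z_{n+1}=x$.

3° *Each call reduces $U_n$ by a fixed factor.*

Let $(x',\Sigma')$ be admissible at stage $n+1$. Put $\Delta=x'-x=2d$ and $\Sigma''=\Sigma'+\Gamma(\Delta)/64$. We have

$$\langle\Delta,v_{n+1}\rangle\ge b_{n+1}(x')\ge\langle\Sigma'v_{n+1},v_{n+1}\rangle^{1/2},$$

so lemma (5.1) gives $V(\Sigma'')\ge\frac{129}{128}V(\Sigma')$.

The pair $(\bar x,\Sigma\#\Sigma'')$ is admissible at stage $n$. This follows from (5.1), (5.3) and

$$\|\Sigma\#\Sigma''\|\le\tfrac12\big(2-\|x\|^2-\|x'\|^2+\tfrac18\|d\|^2\big)\le1-\|\bar x\|^2 .$$

By (5.1), $U_n^2\ge\frac{129}{128}V(\Sigma)V(\Sigma')$. Since $\frac{129}{128}>e^{3/400}$, we get $U_{n+1}\le e^{-1/200}U_n$. The theorem follows from (5.4) and $k\le3m$. ■

COROLLARY 5.3: *Let $m=m(\mathcal S)$ and $\Lambda=\sup_{S\in\mathcal S}\|S^{-1}\|^{-1}$. Then*

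$$e^{-C/m}\le\eta(\mathcal S)\le e^{-1/(1200m)}\quad\text{if } m\ge1,\qquad\frac1{400\Lambda}\le\eta(\mathcal S)\le\frac1{1+2\Lambda}\quad\text{if } m=0 .$$

*In particular, there is an absolute constant $c>0$ such that every family satisfies*

$$\inf_{S\in\mathcal S}\eta(\{S\})\le\eta(\mathcal S)^c .$$

*Moreover, some method converges super-linearly for all $T\in\mathcal T$ if and only if $\Lambda=+\infty$.*

*Proof:* For $m\ge1$, use theorems (4.3) and (5.2). For $m=0$ we have $\Lambda\ge1$, and we use proposition (2.2) and, if $\Lambda$ is finite, proposition (3.3) with any number larger than $\Lambda$. Each upper bound comes from methods that call a single $S$. If $\Lambda=+\infty$, proposition (2.2) along a sequence with $\|S_n^{-1}\|\to0$ gives super-linear convergence. ■

Thus no choice of metrics or relaxation can replace the steps growing in all directions that are assumed in remark 4.8 of [1].

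COROLLARY 5.4: *Let $\mathcal H=\mathbb R^d$ and $0<\lambda\le1$. Assume that*

*(i) $\lambda I\in\mathcal S$,*

*(ii) every $S\in\mathcal S$ has at least $d/2$ eigenvalues in $]0,\lambda]$.*

*Then $-\log\eta(\mathcal S)\asymp\max\{1/d,\lambda\}$. If $\mathcal T$ is restricted to subdifferentials, the same quantity is of order $\max\{1/d,\sqrt\lambda\}$.*

*Proof:* We have $m(\mathcal S)\asymp\min\{d,1/\lambda\}$ and $m'(\mathcal S)\asymp\min\{d,1/\sqrt\lambda\}$. Theorems (4.3), (4.4) and (5.2) give everything except a method with exponent of order $\sqrt\lambda$ for $T=\partial F$.

One call with $\lambda I$ gives a gradient of the Moreau envelope of $F$, whose condition number is at most $\kappa=1+1/\lambda$. Nesterov's method on this envelope has error $O((1-\kappa^{-1/2})^{n/2})$ ([14], section 2.2). ■

*Remark 5.5:* The case $\mathcal S=\{\lambda I\}$ has two consequences for classical problems. By proposition (2.2), a call evaluates a $q$-contraction with $q=(1+2\lambda)^{-1}$. So, for $q\ge1/3$, a deterministic method needs at least a constant times $\min\{d,1/(1-q)\}$ evaluations per digit to locate the fixed point of a Euclidean $q$-contraction on $\mathbb R^d$. In the same way, theorem (4.4) gives $\min\{d,\sqrt\kappa\}$ first-order evaluations per digit for smooth strongly convex functions of condition number $\kappa\ge2$. These deterministic bounds do not have the logarithmic losses of [20] and [13].

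*Remark 5.6:* Our results leave several cases open. They do not cover randomized methods. They do not cover the smaller class where $T^{-1}$ is differentiable at 0, as in theorem 4.11 of [1]. We prove that theorem (4.4) is sharp only for the families of corollary (5.4). Theorem (5.2) bounds the number of calls, not the arithmetic cost of selecting them.

## REFERENCES

[1] P. ALEXANDRE, V. H. NGUYEN, P. TOSSINGS, 1998, *The perturbed generalized proximal point algorithm*, M2AN, vol. 32, 2, pp. 223-253.

[2] O. AXELSSON, G. LINDSKOG, 1986, *On the rate of convergence of the preconditioned conjugate gradient method*, Numer. Math., vol. 48, pp. 499-523.

[3] S. BUBECK, Y. T. LEE, M. SINGH, 2015, *A geometric alternative to Nesterov's accelerated gradient descent*, arXiv:1506.08187.

[4] J. V. BURKE, M. QIAN, 1998, *A variable metric proximal point algorithm for monotone operators*, SIAM J. Control Optim., vol. 37, 2, pp. 353-375.

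[5] P. L. COMBETTES, B. C. VŨ, 2013, *Variable metric quasi-Fejér monotonicity*, Nonlinear Anal., vol. 78, pp. 17-31.

[6] E. D. GLUSKIN, 1989, *Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces*, Math. USSR-Sb., vol. 64, pp. 85-96.

[7] G. GU, J. YANG, 2019, *On the optimal linear convergence factor of the relaxed proximal point algorithm for monotone inclusion problems*, arXiv:1905.04537.

[8] Z. HUANG, L. KHACHIYAN, K. SIKORSKI, 1999, *Approximating fixed points of weakly contracting mappings*, J. Complexity, vol. 15, pp. 200-213.

[9] F. KUBO, T. ANDO, 1980, *Means of positive linear operators*, Math. Ann., vol. 246, pp. 205-224.

[10] A. LEVY, H. RAMADAS, T. ROTHVOSS, 2017, *Deterministic discrepancy minimization via the multiplicative weight update method*, Proceedings of IPCO 2017.

[11] S. LOVETT, R. MEKA, 2015, *Constructive discrepancy minimization by walking on the edges*, SIAM J. Comput., vol. 44, pp. 1573-1582.

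[12] G. J. MINTY, 1962, *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J., vol. 29, pp. 341-346.

[13] A. S. NEMIROVSKY, D. B. YUDIN, 1983, *Problem Complexity and Method Efficiency in Optimization*, Wiley.

[14] Y. NESTEROV, 2004, *Introductory Lectures on Convex Optimization*, Kluwer.

[15] J. PARK, E. K. RYU, 2022, *Exact optimal accelerated complexity for fixed-point iterations*, Proceedings of ICML 2022.

[16] R. T. ROCKAFELLAR, 1976, *Monotone operators and the proximal point algorithm*, SIAM J. Control Optim., vol. 14, 5, pp. 877-898.

[17] R. T. ROCKAFELLAR, 2023, *Generic linear convergence through metric subregularity in a variable-metric extension of the proximal point algorithm*, Comput. Optim. Appl., vol. 86.

[18] M. TAO, X. YUAN, 2016, *On the optimal linear convergence rate of a generalized proximal point algorithm*, arXiv:1605.05474.

[19] S. P. TARASOV, L. G. KHACHIYAN, I. I. ERLIKH, 1988, *The method of inscribed ellipsoids*, Soviet Math. Dokl., vol. 37, pp. 226-230.

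[20] *Oracle complexity lower bounds for approximating fixed points of weakly contractive $\ell_p$ maps*, 2026, arXiv:2612.31196.
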